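\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Om}{\Omega}
\newcommand{\mO}{\mathcal O}
\newcommand{\mH}{\mathcal H}
\newcommand{\mL}{\mathcal L}
\newcommand{\mX}{\mathfrak X}
\newcommand{\mD}{\mathfrak D}
\newcommand{\E}{\mathrm E_\infty}
\newcommand{\D}{\mathrm D}
\newcommand{\J}{\mathrm D^{\vec k}}
\newcommand{\e}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

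\title[Non-smooth $L^\infty$ envelopes]{Semi-differentiability of non-smooth $L^\infty$ envelopes and supremal functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Katzourakis has extended Danskin's theorem to essential suprema of uniformly $C^1$ families, with applications to supremal functionals. We remove the smoothness in two ways. Firstly, over a $\sigma$-finite non-atomic measure space, we \emph{characterise} the locally bounded Carath\'eodory functions $G$ for which
\[
u\longmapsto \esssup\big[F(u)+G(\cdot,\Theta(u))\big]
\]
is semi-differentiable for all semi-differentiable $L^\infty$-valued maps $F,\Theta$, and we compute the semi-derivative. Secondly, let $G$ be independent of $x$, level-convex and \emph{merely continuous}. We prove that, on a bounded open set, the functional $\esssup G(\D^ku)$ is semi-differentiable in \emph{all} directions of $W^{k,\infty}$ at $u+q$, for every $u$ and almost every homogeneous polynomial $q$ of degree $k$. Finally, we show by an example that Katzourakis' semi-differential criterion for absolute minimality needs a stronger non-degeneracy hypothesis than the one stated. We prove a corrected version for the non-smooth supremands of our first result. In the scalar first order case, for non-negative supremands vanishing at zero gradient, it requires no convexity in $u$.
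\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent\textbf{The context.} Danskin's theorem \cite{Da} computes the one-sided directional derivatives of a maximum of $C^1$ functions over a compact parameter set. Katzourakis \cite{K} has recently studied its analogue for the envelope $f(u)=\esssup_{x\in\Om}F(u,x)$, where $u$ ranges over a Banach space $\mX$ and $x$ over a measure space $(\Om,\mathfrak L,\lambda)$. He assumes that $F(u,\cdot)\in L^\infty(\Om)$, that $F(\cdot,x)$ is $C^1$, and that $F$ and its directional derivatives are continuous in $u$, essentially uniformly in $x$. His main result \cite[Theorem 2]{K} is the formula
\begin{equation}\label{K}
(\mD f)^+_u(\phi):=\lim_{t\to0^+}\frac{f(u+t\phi)-f(u)}{t}
=\lim_{\e\to0^+}\ \esssup_{x\in\Om_\e(u)}\big(\partial F(\cdot,x)\big)_u(\phi).
\end{equation}
Here, as for every envelope below, $\Om_\e(u)$ is the set on which the function under the essential supremum is at least $f(u)-\e$. From \eqref{K} he deduces the semi-differentiability of the supremal functionals
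\begin{equation}\label{E}
\E(u,\mO)=\esssup_{\mO}H(\cdot,\J u),\qquad \J u=(u,\D u,\dots,\D^ku),
\end{equation}
when $H(x,\cdot)$ is $C^1$ uniformly in $x$ \cite[Theorem 5]{K}. He then states a first order characterisation of their absolute minimisers \cite[Theorem 7]{K}.

\head{Earlier work.} The case of \eqref{K} in which $f$ is the essential supremum itself, as a functional on $L^\infty$, is in C\'arcamo--Cuevas--Rodr\'iguez \cite[Theorem 2.1]{CCR}, following R\"omisch \cite{Ro}. For compact parameter sets, Clarke \cite{Cl} extended Danskin's theorem to Lipschitz families satisfying regularity and semi-continuity conditions, and Shiraishi \cite{Sh} discusses how little regularity Danskin's formula needs. In another direction, Crouzeix \cite{Cr} proved that \emph{level-convex} functions on $\R^m$, namely those with convex sublevel sets, are differentiable almost everywhere. Rabier \cite{Ra} obtained versions of this in separable Banach spaces.

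\head{Two questions.} The supremands of the Calculus of Variations in $L^\infty$ are often non-smooth: the operator norm of $\D u$ is an example. Moreover, their natural structural property is level-convexity, which does not even imply local Lipschitz continuity. Exactly which non-smooth terms can be admitted in \eqref{K}? And what remains true for a level-convex supremand which is only continuous? Theorems \ref{T1} and \ref{T2} answer these questions, and each contains \cite[Theorem 2]{K} as a special case. Theorems \ref{T3} and \ref{T4} are the applications to \eqref{E}.

\head{The exact condition for semi-differentiability.} Throughout, $\lambda(\Om)>0$. A map between Banach spaces is \emph{semi-differentiable} at $u$ if the first limit in \eqref{K} exists in norm for every $\phi$. In particular, semi-derivatives are finite. For functions on $\R^m$ we write $h'(X;V):=(\mD h)^+_X(V)$.

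The \emph{essential range} $\Ran\Psi$ of a measurable map $\Psi$ into a separable metric space consists of the points all of whose open neighbourhoods have preimages of positive measure. We equip $C(\R^m)$ with locally uniform convergence. A Carath\'eodory function $G:\Om\times\R^m\to\R$ is \emph{locally bounded} if $\max_{|X|\le R}|G(\cdot,X)|\in L^\infty(\Om)$ for all $R>0$.

\begin{definition}[Hull and regularity]\label{D1}
Let $G$ be a locally bounded Carath\'eodory function. Its \emph{hull} $\mH(G)\subseteq C(\R^m)$ is the essential range of $x\mapsto G(x,\cdot)$. We call $G$ \emph{regular} if:
\begin{itemize}
\item[(R1)] for every $R>0$ there is $L_R>0$ such that $G(x,\cdot)$ is $L_R$-Lipschitz on the ball $\B_R$, for a.e.\ $x$;
\item[(R2)] every $h\in\mH(G)$ is everywhere semi-differentiable, and $(h,X)\mapsto h'(X;V)$ is upper semi-continuous on $\mH(G)\times\R^m$ for each $V\in\R^m$.
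\end{itemize}
\end{definition}

Uniformly $C^1$ functions are regular, and so are all locally bounded Carath\'eodory functions which are convex in $X$. Without $x$-dependence, regular means locally Lipschitz and regular in the sense of Clarke (Lemma \ref{classes}).

\begin{theorem}[Semi-differentiability of non-smooth envelopes]\label{T1}
Let $G$ be a locally bounded Carath\'eodory function. For maps $F:\mX\to L^\infty(\Om)$ and $\Theta:\mX\to L^\infty(\Om;\R^m)$, set
\[
f(u):=\esssup_\Om\big[F(u)+G(\cdot,\Theta(u))\big].
\]
\begin{itemize}
\item[(i)] If $G$ is regular and $F,\Theta$ are semi-differentiable at $u$, then so is $f$. With $U:=\Theta(u)$ and $\Phi:=(\mD\Theta)^+_u(\phi)$, we have
\begin{equation}\label{formula}
(\mD f)^+_u(\phi)=\lim_{\e\to0^+}\ \esssup_{\Om_\e(u)}\bigg[(\mD F)^+_u(\phi)+\frac{G(\cdot,U+\e\Phi)-G(\cdot,U)}{\e}\bigg].
\end{equation}
\item[(ii)] Suppose that $\lambda$ is $\sigma$-finite and non-atomic. If $G$ is not regular, then there exist a constant map $F$ and an affine map $\Theta$ on $\mX=\R$ for which $f$ is not semi-differentiable at $0$.
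\end{itemize}
\end{theorem}

\begin{remark}
(a) The choice $G=0$ gives \eqref{K}; see Section \ref{S2}. Once the parameter space has been compactified by means of the hull, part (i) follows by the mechanism of Clarke's theorem \cite{Cl}. Part (ii) shows that no larger class of functions $G$ is admissible.

(b) The difference quotient in \eqref{formula} cannot be replaced by a derivative. For example, $G(x,X)=\sqrt{X^2+x^2}-x$ is regular on $(0,1)\times\R$ and $G_{,X}(\cdot,0)=0$, whilst $\esssup G(\cdot,t)=|t|$.

(c) The term $F$ is needed in (ii). The function $G(X)=\min\{X,2X\}$ is not regular, but it is increasing and so commutes with the essential supremum.
\end{remark}

\head{Level-convexity in place of regularity.} Our second result has no Lipschitz or differentiability hypothesis on $G$.

\begin{theorem}[Almost everywhere semi-differentiability]\label{T2}
Let $G:\R^m\to\R$ be continuous and level-convex, and let $\Theta:\mX\to L^\infty(\Om;\R^m)$ be semi-differentiable at $u$. For $P\in\R^m$, set
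\[
f_P(v):=\esssup_\Om G\big(\Theta(v)+P\big),\qquad v\in\mX.
\]
Then, for Lebesgue-a.e.\ $P$, the function $P\mapsto f_P(u)$ has a gradient $\xi\in\R^m$, the envelope $f_P$ is semi-differentiable at $u$, and
\begin{equation}\label{aeformula}
(\mD f_P)^+_u(\phi)=\lim_{\e\to0^+}\ \esssup_{\Om_\e(u)}\ \xi\cdot(\mD\Theta)^+_u(\phi)\qquad\text{for all }\phi\in\mX.
\end{equation}
The exceptional set of $P$ depends only on $G$ and on $\Ran\Theta(u)$.
\end{theorem}

The choice $m=1$, $G(X)=X$ again gives \eqref{K}. The essential point is that a single null set serves for all directions of a space which need not be separable. One cannot obtain this by finding points of Gateaux differentiability as in \cite{Cr,Ra}, since there may be none (Example \ref{nowhere}). Instead, we prove that maximisers of $G$ over translates of a compact set cannot concentrate on a null set (Lemma \ref{contact}).

\head{Supremal functionals.} Let now $\Om\subseteq\R^n$ be open and non-empty, with the Lebesgue measure, and let $k,N\ge1$. We write $\R^{\vec M}$ for the space in which the jets $\J u$ of maps $u:\Om\to\R^N$ take values. For a symmetric tensor $P$, we write $q_P$ for the homogeneous polynomial map of degree $k$ with $\D^kq_P=P$.

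\begin{theorem}[Semi-differentiability of supremal functionals]\label{T3}
Let $H:\Om\times\R^{\vec M}\to\R$ be a locally bounded Carath\'eodory function.
\begin{itemize}
\item[(i)] $H$ is regular if and only if, for every $a\in L^\infty(\Om)$ and every non-empty open $\mO\subseteq\Om$ (connected or not), the functional
\[
u\longmapsto\esssup_\mO\big[a+H(\cdot,\J u)\big]
\]
is semi-differentiable everywhere on $W^{k,\infty}(\mO;\R^N)$. If $H$ depends only on $x$ and $\D^ku$, it suffices to test $\mO=\Om$. For regular $H$,
\begin{equation}\label{max}
\big(\mD\E(\cdot,\mO)\big)^+_u(\phi)=\max\big\{h'(X;V):(h,X,V)\in K,\ h(X)=\E(u,\mO)\big\},
\end{equation}
where $K$ is the essential range of $x\mapsto\big(H(x,\cdot),\J u(x),\J\phi(x)\big)$ over $\mO$.
\item[(ii)] Suppose that $\Om$ is bounded and $H(\cdot,\J u)=G(\D^ku)$, with $G$ continuous and level-convex. Then, for every $u\in W^{k,\infty}(\Om;\R^N)$ and a.e.\ $P$, there is a constant tensor $\xi$ such that
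\[
\big(\mD\E(\cdot,\Om)\big)^+_{u+q_P}(\phi)=\lim_{\e\to0^+}\ \esssup_{\Om_\e(u+q_P)}\ \xi:\D^k\phi
\]
for all $\phi\in W^{k,\infty}(\Om;\R^N)$. In particular, the points of semi-differentiability are norm dense.
\end{itemize}
\end{theorem}

The notion of ``almost every'' in (ii) is in the spirit of prevalence \cite{HSY}. Even for Lipschitz supremands, semi-differentiability at almost every $u+q_P$ fails if level-convexity is dropped, or if $x$-dependence is allowed (Example \ref{sharp}).

\head{Characterisation of minimality.} A map $u\in W^{k,\infty}(\Om;\R^N)$ is an \emph{absolute minimiser} if $\E(u,\mO)\le\E(u+\psi,\mO)$ for all non-empty open $\mO\subseteq\Om$ and all $\psi\in W^{k,\infty}_0(\mO;\R^N)$. The partial differential inequality introduced in \cite{K} reads
\begin{equation}\label{PDI}
\big(\mD\E(\cdot,\{\phi\ne0\})\big)^+_u(\phi)\ge0\qquad\text{for all }\phi\in W^{k,\infty}_0(\Om;\R^N)\setminus\{0\}.
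\end{equation}
According to \cite[Theorem 7]{K}, for uniformly $C^1$ supremands \eqref{PDI} implies absolute minimality provided that, for a.e.\ $x$, the function $H(x,\cdot)$ is level-convex and its critical points are global minima. Example \ref{counter} shows that this is false as stated, even for a polynomial $H$. The hypothesis becomes sufficient when it is imposed on the whole hull.

Following Mangasarian \cite{Ma}, we call a semi-differentiable function $h$ \emph{pseudoconvex} if
\[
h(Y)<h(X)\quad\Longrightarrow\quad h'(X;Y-X)<0.
\]
Convex functions are pseudoconvex. So are level-convex $C^1$ functions whose critical points are global minima (see \cite{CF}, or Lemma \ref{pseudo}).

\begin{theorem}[Absolute minimisers and the semi-differential]\label{T4}
Let $H$ be regular.
\begin{itemize}
\item[(i)] Every absolute minimiser satisfies \eqref{PDI}.
\item[(ii)] Every solution of \eqref{PDI} is an absolute minimiser in each of the following cases:
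\begin{itemize}
\item[(a)] every $h\in\mH(H)$ is pseudoconvex;
\item[(b)] $N=k=1$, $H(x,z,p)\ge H(x,z,0)=0$ for a.e.\ $x$ and all $(z,p)\in\R\times\R^n$, and $h(z,\cdot)$ is pseudoconvex for all $h\in\mH(H)$ and $z\in\R$.
\end{itemize}
\item[(iii)] Let $N=k=1$, let $\Om$ be bounded and let $H(x,z,p)=h(p)$. Then \eqref{PDI} characterises absolute minimisers if and only if $h$ is pseudoconvex.
\end{itemize}
\end{theorem}

Case (b) assumes no convexity in $u$, whereas \cite{K} requires level-convexity in the full jet. It covers, for instance, $w(x,u)|\D u|$ for $\Om$ bounded and any positive $w\in C^1(\overline\Om\times\R)$. We do not prove an analogue of (iii) for vectorial or higher order problems.

\section{Preliminaries}\label{S2}

\noindent\textbf{Generalities.} Lebesgue measure on $\R^m$ is denoted by $\mL^m$. The space $W^{k,\infty}_0(\mO;\R^N)$ consists of those $\phi\in W^{k,\infty}(\R^n;\R^N)$ whose derivatives of orders $0,\dots,k-1$ vanish outside $\mO$ and at infinity. We recall that $\J\phi=0$ a.e.\ on $\{\phi=0\}$.

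\head{Essential ranges.} The set $\Ran\Psi$ is closed, and $\Psi(x)\in\Ran\Psi$ for a.e.\ $x$ by the Lindel\"of property. If $\Ran\Psi$ is compact and $\gamma$ is continuous, it follows that $\Ran(\gamma\circ\Psi)=\gamma(\Ran\Psi)$. For real-valued $\gamma$ this gives
\begin{equation}\label{ran}
\esssup\,\gamma\circ\Psi=\max_{\Ran\Psi}\gamma.
\end{equation}
After modifying $G$ on a null set of points $x$, the map $x\mapsto G(x,\cdot)$ takes values in $C(\R^m)$. It is measurable, since point evaluations generate the Borel sets of this space.

\head{Disjoint subsets.} If $\lambda$ is $\sigma$-finite and non-atomic, then any sets $E_1,E_2,\dots$ of positive measure have pairwise disjoint subsets $S_j\subseteq E_j$ of positive measure. Indeed, choose $E_j'\subseteq E_j$ with $0<\lambda(E'_{j+1})\le\lambda(E'_j)/3<\infty$, and put $S_j:=E'_j\setminus\bigcup_{i>j}E_i'$.

\head{The smooth setting.} Under the hypotheses of \cite[Theorem 2]{K}, the map $u\mapsto F(u,\cdot)$ is semi-differentiable with values in $L^\infty(\Om)$. Indeed, for a.e.\ $x$ the mean value theorem gives
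\begin{multline*}
\Big|\frac{F(u+t\phi,x)-F(u,x)}t-(\partial F(\cdot,x))_u(\phi)\Big|\\
\le\sup_{s\in[0,t]\cap\mathbb Q}\Big|\big[(\partial F(\cdot,x))_{u+s\phi}-(\partial F(\cdot,x))_u\big](\phi)\Big|,
\end{multline*}
and the right hand side tends to zero in $L^\infty(\Om)$ as $t\to0^+$.

\head{Regular functions.} We will use the following three facts.

\begin{lemma}\label{reg}
Let $G$ be regular. Then $\mH(G)$ is compact, and $h'(X;V)$ is upper semi-continuous in $(h,X,V)$ and sublinear in $V$. If $(h_j,X_j,V_j)\to(h,X,V)$ in $\mH(G)\times\R^{2m}$ and $t_j\to0^+$, then
\begin{equation}\label{usc}
\limsup_{j\to\infty}\frac{h_j(X_j+t_jV_j)-h_j(X_j)}{t_j}\le h'(X;V).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{reg}]
Members of the hull inherit the local bounds and Lipschitz constants of $G$, so the hull is compact by the Arzel\`a--Ascoli theorem. For $|X|<R$ the function $h'(X;\cdot)$ is $L_R$-Lipschitz, so (R2) gives joint upper semi-continuity. The quotient in \eqref{usc} equals $\int_0^1h_j'(X_j+st_jV_j;V_j)\,ds$, whence \eqref{usc}. The choice $h_j=h$, $X_j=X+t_jW$, $V_j=V$ yields $h'(X;V+W)-h'(X;W)\le h'(X;V)$.
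\end{proof}

\begin{lemma}\label{classes}
A Carath\'eodory function $G$ is regular in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is locally bounded, and convex in $X$;
\item[(b)] $G(\cdot,0)\in L^\infty(\Om)$, and on each ball $\B_R$ the functions $G(x,\cdot)$ and $G_{,X}(x,\cdot)$ have a common modulus of continuity $\omega_R$ for a.e.\ $x$, as in \cite[Theorem 5]{K}.
\end{itemize}
A function $G=h(X)$ is regular if and only if $h$ is locally Lipschitz and Clarke regular.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{classes}]
(a) A bound for a convex function on $\B_{2R}$ controls its Lipschitz constant on $\B_R$. Members of the hull are convex, so $h'(X;V)=\inf_{t>0}(h(X+tV)-h(X))/t$ is an infimum of continuous functions of $(h,X)$.

(b) For $|X|<R$ and $|e|=1$, the mean value theorem on $[X,X+e]$ gives $|G_{,X}(x,X)\cdot e|\le2\omega_{R+1}(1)$. Hence almost all the functions $G(x,\cdot)$ lie in one compact subset of $C^1(\R^m)$. This subset contains the hull, and on it locally uniform convergence implies locally uniform convergence of gradients.

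Finally, Clarke regularity means that $h'(X;V)$ exists and equals
\[
\limsup_{Y\to X,\ t\to0^+}\frac{h(Y+tV)-h(Y)}t.
\]
This expression is upper semi-continuous in $X$, which gives (R2). The converse follows from \eqref{usc}.
\end{proof}

\begin{lemma}\label{pseudo}
Let $h:\R^m\to\R$ be regular and level-convex. If $h(Y)<h(X)$ and $h'(X;Y-X)\ge0$, then $h'(X;W)\ge0$ for all $W$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pseudo}]
For small $s>0$ we have $h(Y-sW)<h(X)$, so $h'(X;Y-sW-X)\le0$ by level-convexity. Sublinearity then gives $0\le h'(X;Y-X)\le s\,h'(X;W)$.
\end{proof}

\section{Semi-differentiability of non-smooth $L^\infty$ envelopes}

In this section we prove Theorem \ref{T1}, beginning with sufficiency.

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Fix $\phi\in\mX$ and let $K$ be the essential range of
\[
x\longmapsto\big(G(x,\cdot),\,F(u)(x),\,(\mD F)^+_u(\phi)(x),\,U(x),\,\Phi(x)\big).
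\]
It is compact by Lemma \ref{reg}. For $\kappa=(h,\alpha,\beta,X,V)\in K$ and $0<t\le1$, set
\[
d(\kappa):=f(u)-\alpha-h(X),\qquad Q_t(\kappa):=\beta+\frac{h(X+tV)-h(X)}t.
\]
These functions are continuous on $K$, and the $Q_t$ are uniformly bounded. By \eqref{ran} we have $\min_Kd=0$. By upper semi-continuity, the maximum
\begin{equation}\label{mu}
\mu:=\max_{\{d=0\}}\big[\beta+h'(X;V)\big]
\end{equation}
is attained, say at $\kappa_0$. We have $Q_t(\kappa_0)\to\mu$ as $t\to0^+$. Moreover, compactness and \eqref{usc} show that
\begin{equation}\label{upper}
t_j\to0^+,\quad d(\kappa_j)\to0\qquad\Longrightarrow\qquad\limsup_{j\to\infty}Q_{t_j}(\kappa_j)\le\mu.
\end{equation}
By (R1), \eqref{ran} and the semi-differentiability of $F$ and $\Theta$,
\[
\frac{f(u+t\phi)-f(u)}t=\max_K\Big[Q_t-\frac dt\Big]+o(1).
\]
The maximum is at least $Q_t(\kappa_0)$, so $d=O(t)$ at every maximiser. By \eqref{upper}, the maximum tends to $\mu$. Thus $(\mD f)^+_u(\phi)=\mu$.

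The essential supremum in \eqref{formula} lies between $Q_\e(\kappa_0)$ and $\max_{\{d\le\e\}}Q_\e$. By \eqref{upper}, it also tends to $\mu$.
\end{proof}

We prove necessity in a form which also applies to Sobolev maps. Consider a class $\mathcal A$ of triples $(\mO,U,\Phi)$, where $\lambda(\mO)>0$ and $U,\Phi\in L^\infty(\mO;\R^m)$. We call $\mathcal A$ \emph{rich} if it has the following property. Given sets $E_j$ of positive measure, bounded sequences $Y_j,V_j\in\R^m$ and numbers $\delta_j>0$, there exist a triple in $\mathcal A$, an infinite set $J\subseteq\mathbb N$, and pairwise disjoint sets $S_j\subseteq E_j\cap\mO$ of positive measure, $j\in J$, such that
\[
|U-Y_j|+|\Phi-V_j|\le\delta_j\quad\text{on }S_j.
\]

\begin{proposition}\label{nec}
Let $G$ be a locally bounded Carath\'eodory function and let $\mathcal A$ be rich. Suppose that, for all $(\mO,U,\Phi)\in\mathcal A$ and $a\in L^\infty(\mO)$, the function
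\[
e(t):=\esssup_\mO\big[a+G(\cdot,U+t\Phi)\big]
\]
has a finite right derivative at $0$. Then $G$ is regular.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{nec}]
\textbf{Step 1.} Suppose that (R1) fails for some $R$. Then for each $j$ there are rational points $Y_j\neq Z_j$ in $\B_R$ and a set $E_j$ of positive measure on which
\[
G(\cdot,Z_j)-G(\cdot,Y_j)>jt_j,\qquad t_j:=|Z_j-Y_j|.
\]
Local boundedness forces $t_j\to0$. Put $V_j:=(Z_j-Y_j)/t_j$. By the continuity of $G(x,\cdot)$, after shrinking $E_j$ we can find $\delta_j>0$ such that
\[
G(\cdot,Y+t_jV)-G(\cdot,Y)\ge jt_j\ \text{ on }E_j,\qquad\text{whenever }|Y-Y_j|+|V-V_j|\le\delta_j.
\]
Take the triple provided by richness, and $a:=-G(\cdot,U)$. Then $e(0)=0$ and $e(t_j)\ge jt_j$ for $j\in J$, a contradiction. Hence (R1) holds.

\smallskip\noindent\textbf{Step 2.} Let $(h_j,Y_j)\to(h,X)$ in $\mH(G)\times\R^m$, let $V\in\R^m$, and let $t_j\to0$ in $(0,1]$. Set
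\[
p_j(t):=h_j(Y_j+tV)-h_j(Y_j),\qquad p(t):=h(X+tV)-h(X),
\]
so that $p_j\to p$ on $[0,1]$. We claim that
\begin{equation}\label{claim}
\limsup_{j\to\infty}\frac{p_j(t_j)}{t_j}\le\liminf_{t\to0^+}\frac{p(t)}t.
\end{equation}
This implies (R2). Indeed, taking $h_j=h$ and $Y_j=X$ shows that $h'(X;V)$ exists, and it is finite by (R1). For general sequences we then choose $t_j<1/j$ with $|p_j(t_j)/t_j-h_j'(Y_j;V)|<1/j$, and obtain upper semi-continuity.

\smallskip\noindent\textbf{Step 3.} Suppose that \eqref{claim} fails. After passing to a subsequence, there are $\alpha<\beta$ such that $p_j(t_j)\ge\beta t_j$ for all $j$, whilst $p(s)<\alpha s$ for arbitrarily small $s>0$. Put $\eta_j:=t_j/j$ and $R:=1+|V|+\sup_j|Y_j|$. By the definition of the hull, the sets
\[
E_j:=\Big\{x\in\Om:\max_{|Z|\le R}|G(x,Z)-h_j(Z)|<\eta_j/4\Big\}
\]
have positive measure. Richness, with $V_j=V$ and sufficiently small $\delta_j$, gives
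\begin{equation}\label{approx}
\big|G(\cdot,U+t\Phi)-G(\cdot,U)-p_j(t)\big|\le\eta_j\quad\text{on }S_j,\qquad t\in[0,1],\ j\in J.
\end{equation}

We select indices $j_1<j_2<\cdots$ in $J$ and numbers $s_i\in(0,1/i)$ alternately, starting from any $j_1$. Given $j_1,\dots,j_i$, choose $s_i$ such that
\[
p(s_i)<\alpha s_i,\qquad p_{j_l}(s_i)-\eta_{j_l}<\alpha s_i\quad\text{for }l\le i.
\]
This is possible because $p_{j_l}(0)=0<\eta_{j_l}$. Then choose $j_{i+1}$ so large that $p_j(s_i)<\alpha s_i$ for all $j\ge j_{i+1}$.

Define $a:=-G(\cdot,U)-2\eta_{j_i}$ on each $S_{j_i}$, and $a:=-G(\cdot,U)-1$ on the rest of $\mO$. Then $e(0)=0$. By \eqref{approx},
\[
p_{j_i}(t)-3\eta_{j_i}\le a+G(\cdot,U+t\Phi)\le p_{j_i}(t)-\eta_{j_i}\quad\text{on }S_{j_i}.
\]
On the rest of $\mO$, (R1) bounds the middle expression above by $-1+Ct$. Therefore, for large $i$,
\[
\frac{e(t_{j_i})}{t_{j_i}}\ge\beta-\frac3{j_i},\qquad\frac{e(s_i)}{s_i}\le\alpha.
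\]
Thus $e$ has no right derivative at $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
The class of all triples $(\Om,U,\Phi)$ is rich: choose disjoint $S_j\subseteq E_j$ as in Section \ref{S2}, and set $(U,\Phi):=(Y_j,V_j)$ on $S_j$ and $(U,\Phi):=0$ elsewhere. Apply Proposition \ref{nec}, and take $F(t):=a$ and $\Theta(t):=U+t\Phi$.
\end{proof}

\section{Argmax sets of level-convex functions}

In this section we prove Theorem \ref{T2}. We use Crouzeix's theorem: \emph{every real-valued level-convex function on $\R^m$ is Fr\'echet differentiable $\mL^m$-a.e.} (\cite{Cr}; see also \cite{CC,Ra}).

Fix a continuous level-convex $G:\R^m\to\R$. For a non-empty compact $K\subseteq\R^m$, a point $P$ and a set $A$, we write
\[
T_K(P):=\operatorname{Argmax}\{G:K+P\},\qquad T_K(A):=\bigcup_{P\in A}T_K(P).
\]
The continuity of $G$ gives
\begin{equation}\label{closed}
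K_l\to K,\quad P_l\to P,\quad T_{K_l}(P_l)\ni Y_l\to Y\qquad\Longrightarrow\qquad Y\in T_K(P),
\end{equation}
where the sets converge in the Hausdorff distance. In particular, $T_K$ has closed graph and maps compact sets to compact sets.

The next lemma resembles the contact set estimates of Alexandrov--Bakelman--Pucci type. Its proof borrows two devices. Ties are broken as in the adjusted sublevel sets of \cite{AH}, and the area estimate is obtained through finite approximations, as is done for convex functions in \cite{CD}.

\begin{lemma}[The argmax map does not decrease measure]\label{contact}
For all non-empty compact sets $K,A\subseteq\R^m$, we have $\mL^m(T_K(A))\ge\mL^m(A)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{contact}]
\textbf{Step 1.} For $Y\in\R^m$, the set $C_Y:=\{G<G(Y)\}$ is open and convex. Put $\rho(Y):=\dist(Y,C_Y)$ if $C_Y\ne\emptyset$, and $\rho(Y):=|Y|$ otherwise. The function $\rho$ is Borel, because the distance can be computed using the rational points of $C_Y$. We define a total preorder with Borel graph by
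\[
Z\preceq Y\quad\Longleftrightarrow\quad G(Z)<G(Y),\ \text{ or }\ G(Z)=G(Y)\text{ and }\rho(Z)\le\rho(Y).
\]
For each $Y$ there is $\nu_Y\ne0$ such that
\begin{equation}\label{half}
Z\preceq Y\quad\Longrightarrow\quad\nu_Y\cdot(Z-Y)\le0.
\end{equation}
It suffices to enclose $\{Z:Z\preceq Y\}$ in a closed convex set having $Y$ on its boundary. If $C_Y=\emptyset$, take $\{|Z|\le|Y|\}$. Otherwise take $\{\dist(\cdot,C_Y)\le\rho(Y)\}$. When $\rho(Y)>0$, the point $Y$ is on the boundary because the distance increases along the ray from its nearest point in $\overline{C_Y}$. When $\rho(Y)=0$, the set is $\overline{C_Y}$, whose interior $C_Y$ does not contain $Y$.

\smallskip\noindent\textbf{Step 2.} For $e\in\R^m$, let
\[
N_e:=\{Y\in\R^m:Y+e\preceq Y\text{ and }Y-e\preceq Y\}.
\]
By \eqref{half}, for each fixed $Y$ the set $\{e:Y\in N_e\}$ lies in the hyperplane $\nu_Y^\perp$. By Fubini's theorem, $\mL^m(N_e)=0$ for a.e.\ $e$. Call a finite set $\{X_1,\dots,X_r\}$ \emph{generic} if $N_{X_j-X_i}$ is null whenever $i\ne j$. Almost every $r$-tuple has this property, so every non-empty compact set is a Hausdorff limit of generic sets.

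\smallskip\noindent\textbf{Step 3.} Suppose that $K=\{X_1,\dots,X_r\}$ is generic. The Borel sets
\[
A_i:=\{P\in A:P+X_j\preceq P+X_i\text{ for all }j\}
\]
cover $A$, and $A_i+X_i\subseteq T_K(A)$. If $Y\in(A_i+X_i)\cap(A_j+X_j)$, then $Y-X_i+X_j\preceq Y$ and $Y-X_j+X_i\preceq Y$, that is, $Y\in N_{X_j-X_i}$. Hence these translates overlap only in null sets, and
\[
\mL^m(T_K(A))\ge\sum_{i=1}^r\mL^m(A_i+X_i)\ge\mL^m(A).
\]

\smallskip\noindent\textbf{Step 4.} For general $K$, take generic sets $K_l\to K$. By \eqref{closed} and boundedness, any open set containing $T_K(A)$ contains $T_{K_l}(A)$ for large $l$. By Step 3, its measure is at least $\mL^m(A)$. We conclude by outer regularity.
\end{proof}

The lemma will provide \emph{one} maximiser at which $G$ is differentiable. Since a direction in $L^\infty$ can single out any of the maximisers, we need differentiability at \emph{all} of them.

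\begin{proposition}\label{all}
Let $K\subseteq\R^m$ be non-empty and compact, and set $g(P):=\max_{K+P}G$. For a.e.\ $P$ the following statements hold.
\begin{itemize}
\item[(i)] The function $g$ is differentiable at $P$. We write $\xi:=\D g(P)$.
\item[(ii)] The function $G$ is differentiable, with gradient $\xi$, at some point of $T_K(P)$.
\item[(iii)] If $\xi\ne0$, then the same is true at every point of $T_K(P)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{all}]
\textbf{Step 1.} The function $g$ is level-convex, so (i) holds a.e.\ by Crouzeix's theorem. By the same theorem, $G$ is differentiable outside a null $G_\delta$ set $\mathcal N$.

Let $L$ be non-empty and compact. The set $\{P:T_L(P)\subseteq\mathcal N\}$ is Borel, because its complement is the projection of the $\sigma$-compact set $\{(P,Y):Y\in T_L(P)\setminus\mathcal N\}$. By Lemma \ref{contact}, all its compact subsets are null. Consequently,
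\begin{equation}\label{good}
T_L(P)\not\subseteq\mathcal N\qquad\text{for a.e.\ }P.
\end{equation}
Let $\widehat K$ be the convex hull of $K$. We fix $P$ such that (i) holds, and such that $T_L(P)\not\subseteq\mathcal N$ for $L=K$ and for every non-empty $L=\widehat K\cap B$, where $B$ is a closed ball with rational centre and radius. By \eqref{good}, this excludes only a null set. Translating $G$, we may assume that $P=0$.

Put $c:=g(0)$. By level-convexity $g(W)=\max_{\widehat K+W}G$, and therefore
\begin{equation}\label{touch}
G(X+W)\le g(W)=c+\xi\cdot W+o(|W|)\qquad\text{for all }X\in\widehat K.
\end{equation}
Set $\Gamma:=T_{\widehat K}(0)$, which contains $T_K(0)$. If $G$ is differentiable at a point of $\Gamma$, then \eqref{touch} forces its gradient there to be $\xi$. This proves (ii). From now on, $\xi\ne0$.

\smallskip\noindent\textbf{Step 2.} We show that $\Gamma$ is convex. Let $C:=\{G<c\}$. By \eqref{touch}, if $X\in\widehat K$ and $\xi\cdot W<0$, then $X+tW\in C$ for small $t>0$. In particular, $\widehat K\subseteq\overline C$.

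Let $Y\in\Gamma$. Since $C$ is open and convex and $Y\notin C$, there is $\nu\neq0$ with $\nu\cdot(Z-Y)<0$ for all $Z\in C$. Taking $Z=Y+tW$, we see that $\xi\cdot W<0$ implies $\nu\cdot W<0$. Hence $\nu$ is a positive multiple of $\xi$. It follows that $\xi\cdot X\le\xi\cdot Y$ for all $X\in\widehat K$, and that equality forces $X\notin C$, that is, $X\in\Gamma$. Thus $\Gamma$ is the face of $\widehat K$ on which $X\mapsto\xi\cdot X$ is maximal.

\smallskip\noindent\textbf{Step 3.} Choose a rational closed ball $B$ such that $B\cap\Gamma$ is non-empty and lies in the relative interior of $\Gamma$. Then $T_{\widehat K\cap B}(0)=B\cap\Gamma$. By the choice of $P$, the function $G$ is differentiable at some relative interior point $Y$ of $\Gamma$.

Let $Y_1\in\Gamma$ be arbitrary, and write $Y=\theta Y_1+(1-\theta)Y_2$ with $Y_2\in\Gamma$ and $0<\theta<1$. Suppose that $G$ is not differentiable at $Y_1$ with gradient $\xi$. In view of \eqref{touch}, there are $\delta>0$ and non-zero vectors $W_j\to0$ such that
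\[
G(Y_1+W_j)\le c+\xi\cdot W_j-\delta|W_j|.
\]
For $W_j':=W_j-\delta|W_j|\xi/|\xi|^2$, inequality \eqref{touch} gives
\[
G(Y_2+W_j')\le c+\xi\cdot W_j-\delta|W_j|+o(|W_j|).
\]
By level-convexity, the last bound also holds for $G(Y+\theta W_j+(1-\theta)W'_j)$. However, differentiability at $Y$ shows that this value equals
\[
c+\xi\cdot W_j-(1-\theta)\delta|W_j|+o(|W_j|).
\]
Since $\theta\delta>0$, this is a contradiction, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $U:=\Theta(u)$ and $K:=\Ran U$, so that $f_P(u)=g(P)$ by \eqref{ran}. Fix $P$ as in Proposition \ref{all}. Translating $G$, we may assume that $P=0$. Put $c:=g(0)$.

Given $\phi\in\mX$, write $\Theta(u+t\phi)=U+t\Phi_t$, where $\Phi_t\to\Phi:=(\mD\Theta)_u^+(\phi)$ in $L^\infty$. The set $\widetilde K:=\Ran(U,\Phi)$ is compact and projects onto $K$. The essential supremum in \eqref{aeformula} lies between the maxima of $\xi\cdot V$ over the subsets $\{G(X)=c\}$ and $\{G(X)\ge c-\e\}$ of $\widetilde K$. By compactness, it converges to
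\[
\mu:=\max\big\{\xi\cdot V:(X,V)\in\widetilde K,\ G(X)=c\big\}.
\]

\emph{Upper bound.} Since $U\in K$ a.e., we have
\[
G(U+t\Phi_t)\le g(t\Phi_t)=c+t\,\xi\cdot\Phi+o(t),
\]
essentially uniformly on $\Om$. For fixed $\e>0$ and small $t$, uniform continuity gives $G(U+t\Phi_t)\le c-\e/2$ a.e.\ outside $\Om_\e(u)$. Hence
\[
\limsup_{t\to0^+}\frac{f_0(u+t\phi)-c}t\le\esssup_{\Om_\e(u)}\ \xi\cdot\Phi,
\]
and the right hand side tends to $\mu$ as $\e\to0^+$.

\emph{Lower bound.} There is $(X,V)\in\widetilde K$ such that $G(X)=c$, $\xi\cdot V=\mu$, and $G$ is differentiable at $X$ with gradient $\xi$. If $\xi\ne0$, this follows from Proposition \ref{all}(iii). If $\xi=0$, the condition $\xi\cdot V=\mu$ is automatic and we use Proposition \ref{all}(ii). For each $t>0$, the set $\{|U-X|<t^2,\ |\Phi-V|<t\}$ has positive measure. On it, $U+t\Phi_t=X+tV+o(t)$ essentially uniformly. Therefore $f_0(u+t\phi)\ge c+t\mu+o(t)$, which completes the proof.
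\end{proof}

\section{Semi-differentiability of non-smooth supremal functionals}

We now apply the preceding results to \eqref{E}.

\begin{proof}[Proof of Theorem \ref{T3}]
(i) If $H$ is regular, so is its restriction to $\mO$, whose hull is contained in $\mH(H)$. Theorem \ref{T1}(i), with $F(u)=a$ and $\Theta(u)=\J u$, gives semi-differentiability. Formula \eqref{max} is \eqref{mu} for $F=0$.

For the converse, by Proposition \ref{nec} it suffices to show that the triples $(\mO,\J u,\J\phi)$ form a rich class. Let $E_j,Y_j,V_j,\delta_j$ be given. Choose distinct points $x_j\in E_j$, each a density point of $E_j$. After passing to a subsequence, none of them is an accumulation point of the others. We can then find pairwise disjoint balls $\B_{2r_j}(x_j)\subseteq\Om$ with $r_j\le1$. On $\B_{r_j}(x_j)$, let $u$ and $\phi$ be the polynomials of degree at most $k$ whose jets at $x_j$ are $Y_j$ and $V_j$. This defines $u,\phi\in W^{k,\infty}(\mO;\R^N)$ on $\mO:=\bigcup_j\B_{r_j}(x_j)$. If the radii are small enough, the sets $S_j:=E_j\cap\B_{r_j}(x_j)$ have the required properties.

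Suppose now that $H$ depends only on $x$ and $\D^ku$. We may disregard the other variables, as this does not affect regularity. Fix $\zeta\in C^\infty_c(\B_2)$ with $\zeta=1$ on $\B_1$. With the same balls as above, set
\[
u(x):=\sum_j\zeta\Big(\frac{x-x_j}{r_j}\Big)q_{Y_j}(x-x_j),
\]
and define $\phi$ likewise from the $V_j$. The terms have disjoint supports, and by homogeneity they are bounded in $W^{k,\infty}(\R^n;\R^N)$. So $u$ and $\phi$ belong to this space, and $(\D^ku,\D^k\phi)=(Y_j,V_j)$ on $S_j$. Hence the triples $(\Om,\D^ku,\D^k\phi)$ already form a rich class.

(ii) Apply Theorem \ref{T2} with $\Theta(v)=\D^kv$, and note that $f_P(v)=\E(v+q_P,\Om)$.
\end{proof}

The next two examples delimit Theorem \ref{T3}(ii). In both, $n=N=k=1$ and $\Om=(-1,1)$, so that $\phi'$ is an arbitrary element of $L^\infty(\Om)$.

\begin{example}[No points of differentiability]\label{nowhere}
Let $G(p)=p$. Given any $u$, choose disjoint sets $S_j\subseteq\Om_{1/j}(u)$ of positive measure. Let $\phi'=(-1)^j$ on $S_j$ and $\phi'=0$ elsewhere. By \eqref{K}, the semi-derivatives at $u$ in the directions $\phi$ and $-\phi$ both equal $1$. Thus $\E(\cdot,\Om)$ is nowhere Gateaux differentiable, as is well known for the norm of $L^\infty$.
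\end{example}

\begin{example}[The hypotheses cannot be dropped]\label{sharp}
Consider the Lipschitz supremands and the functions
\[
H=-|p|,\quad u=x^2/2;\qquad\qquad H=2p-|x+p|,\quad u=0.
\]
The first supremand is independent of $x$. The second is increasing in $p$, hence level-convex. Fix any $|P|<1$ and put $y:=x+P$. Then
\[
e(t):=\E(u+q_P+t\phi,\Om)-\E(u+q_P,\Om)=\esssup_\Om\big[\gamma t\phi'-|y+t\phi'|\big],
\]
where $\gamma=0$ in the first case and $\gamma=2$ in the second. Let $t_j:=2^{-j^2}$. Take $\phi'=1$ where $y>0$ or $t_j<-y<2t_j$ for some $j$, and $\phi'=-1$ elsewhere. For large $j$ we have $e(t_j)=\gamma t_j$. On the other hand, for $t=t_j/2$ we have $|y+t\phi'|\ge t-2t_{j+1}$ a.e., so that $e(t)/t\le\gamma-1+o(1)$. Hence semi-differentiability fails at $u+q_P$ for every $|P|<1$.
\end{example}

\section{Absolute minimality and the semi-differential inequality}

We first show why hypotheses imposed only for a.e.\ $x$ do not suffice.

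\begin{example}\label{counter}
Let $n=N=k=1$, $\Om=(-1,1)$ and
\[
H(x,z,p):=(p^2-1)^3+x^2(p^2-1).
\]
For $x\ne0$ this is an increasing function of $p^2$, hence level-convex. Its derivative $2p\,(3(p^2-1)^2+x^2)$ then vanishes only at $p=0$, where $H(x,\cdot)$ is minimal. So all the hypotheses of \cite[Theorem 7]{K} hold.

For $u(x):=|x|$ we have $H(\cdot,u,u')=0$ a.e. By \eqref{K}, inequality \eqref{PDI} reads
\[
\esssup_{\{\phi\ne0\}}\ 2x|x|\phi'\ge0.
\]
Suppose that the left hand side is negative for some $\phi$. As $\phi'$ is bounded, the open set $\{\phi\ne0\}$ stays away from $0$. Then $\phi$ is strictly monotone on each component of this set, although it vanishes at both endpoints. This is impossible, so $u$ satisfies \eqref{PDI}. However, $v\equiv1$ has the same boundary values as $u$, and
\[
\E(v,\Om)=-1<0=\E(u,\Om).
\]
In Case 2 of the proof in \cite{K}, the threshold $\delta_0$ depends on $\e$, so one cannot let $\e\to0$ with $\delta$ fixed. Here the hull contains $(p^2-1)^3$, which is not pseudoconvex.
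\end{example}

\begin{proof}[Proof of Theorem \ref{T4}]
\textbf{Part (i).} Let $\phi\in W^{k,\infty}_0(\Om;\R^N)$ be non-zero, and let $\mO$ be the open set where $(\phi,\dots,\D^{k-1}\phi)\ne0$. Then $\phi\in W^{k,\infty}_0(\mO;\R^N)$, and $\mO$ differs from $\{\phi\ne0\}$ by a null set. By absolute minimality, the difference quotients defining \eqref{PDI} are non-negative. They converge by Theorem \ref{T3}(i).

\smallskip\noindent\textbf{Part (ii).} Suppose that $u$ is not an absolute minimiser. Then $\E(u+\psi,\mO')<\E(u,\mO')$ for some open $\mO'\subseteq\Om$ and some $\psi\in W^{k,\infty}_0(\mO';\R^N)$. The jets of $u$ and $u+\psi$ agree a.e.\ on $\{\psi=0\}$. Therefore, with $\mO:=\{\psi\ne0\}$,
\[
c':=\E(u+\psi,\mO)<\E(u,\mO)=:c.
\]
We show that \eqref{PDI} fails.

\smallskip\noindent\underline{Case (a).} Apply \eqref{max} with $\phi=\psi$. Every triple competing in the maximum satisfies $h(X+V)\le c'<c=h(X)$, by \eqref{ran}. Pseudoconvexity gives $h'(X;V)<0$. Since the maximum is attained, it is negative.

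\smallskip\noindent\underline{Case (b).} Now $\psi$ need not be a descent direction. We truncate it and insert an exponential weight, a device familiar from elliptic equations with natural growth. Let $K$ be the essential range over $\mO$ of
\[
x\longmapsto\big(H(x,\cdot),\,u,\,\D u,\,\psi,\,\D\psi,\,\operatorname{sgn}\psi\big).
\]
Let $K_0$ be the compact set of those $(h,z,p,w,q,s)\in K$ for which $h(z,p)=c$. On $K$ we have
\[
s=\pm1,\qquad sw=|w|,\qquad h(z+w,p+q)\le c'.
\]
Let $L>0$ be a Lipschitz constant for the hull on an open ball containing all the corresponding points $(z,p)$, $(z,p+q)$ and $(z+w,p+q)$. At a point of $K_0$, we abbreviate $h'((z,p);\cdot)$ to $h'[\,\cdot\,]$.

Since $h(z,0)=0\le c'<c$, pseudoconvexity in $p$ gives $h'[0,-p]<0$ on $K_0$. By upper semi-continuity, there is $\delta>0$ such that $h'[0,-p]\le-\delta$ on $K_0$. For $\Lambda:=2L/\delta$, sublinearity yields
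\begin{equation}\label{b1}
h'[s,-\Lambda p]\le L-\Lambda\delta<0\quad\text{on }K_0.
\end{equation}
Put $\eta:=(c-c')/(2L)$. If $|w|\le\eta$, then $h(z,p+q)\le c'+L\eta<c$. Hence
\begin{equation}\label{b2}
h'[0,q]<0\quad\text{on }K_0\cap\{|w|\le\eta\}.
\end{equation}

Choose an odd non-decreasing $\theta\in C^1(\R)$ which is constant on $[\eta,\infty)$ and has $\theta'(0)>0$. Define
\[
\phi:=\theta(\psi)^+e^{-\Lambda u}-\theta(\psi)^-e^{\Lambda u},
\]
extended by zero outside $\Om$. Then $\{\phi\ne0\}=\mO$, $|\phi|\le C|\psi|$, and $\phi$ is locally Lipschitz on $\mO$ with bounded gradient. Thus $\phi\in W^{1,\infty}_0(\Om)$. By the chain rule, the essential range of $(H(x,\cdot),(u,\D u),(\phi,\D\phi))$ over $\mO$ is the image of $K$ under the continuous map with values $(h,(z,p),V)$, where
\[
V=e^{-\Lambda sz}\Big(\theta'(w)\,(0,q)+|\theta(w)|\,(s,-\Lambda p)\Big).
\]
On $K_0$, sublinearity gives
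\[
e^{\Lambda sz}\,h'[V]\le\theta'(w)\,h'[0,q]+|\theta(w)|\,h'[s,-\Lambda p].
\]
By \eqref{b1}--\eqref{b2}, both terms on the right are non-positive. The first is negative when $w=0$, and the second when $w\ne0$. So the maximum in \eqref{max} is negative.

\smallskip\noindent\textbf{Part (iii).} Sufficiency is Case (a) above. For necessity, assume that every solution of \eqref{PDI} is an absolute minimiser.

\smallskip\noindent\underline{Step 1: $h$ is level-convex.} Every linear function $u=A\cdot x$ solves \eqref{PDI}. Indeed, $\D\phi$ has mean zero on $\{\phi\ne0\}$ and $h'(A;\cdot)$ is convex, so Jensen's inequality gives
\[
\esssup_{\{\phi\ne0\}}h'(A;\D\phi)\ge0,
\]
and by \eqref{max} the left hand side is the semi-derivative.

If $h$ is not level-convex, there are $A\in\R^n$, a unit vector $e$ and $\alpha,\beta>0$ such that $h(A+\alpha e)$ and $h(A-\beta e)$ are both less than $h(A)$. Use orthonormal coordinates $(x_1,x')$, centred at a point of $\Om$, with first axis $e$. For $\delta,r>0$, let
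\[
\psi(x):=\big(r+\min\{\alpha x_1,-\beta x_1\}-\delta|x'|\big)^+.
\]
Almost everywhere on $\mO:=\{\psi>0\}$, the gradient $\D\psi$ is within distance $\delta$ of $\alpha e$ or of $-\beta e$. If first $\delta$ and then $r$ are small, we have $\mO\Subset\Om$ and $\E(u+\psi,\mO)<h(A)$. This contradicts the absolute minimality of $u$.

\smallskip\noindent\underline{Step 2: $h$ is pseudoconvex.} If not, Step 1 and Lemma \ref{pseudo} provide $A,B\in\R^n$ with $h(B)<h(A)$ and $h'(A;\cdot)\ge0$. Let $\Sigma\subseteq\R$ be a Borel set such that both $\Sigma$ and its complement have positive measure in every open interval. Let $\sigma$ be a primitive of $\chi_\Sigma$, and set
\[
u(x):=B\cdot x+\sigma\big((A-B)\cdot x\big).
\]
Then $\D u\in\{A,B\}$ a.e., and each value is taken on a set of positive measure in every non-empty open $\mO\subseteq\Om$. Hence $\E(u,\mO)=h(A)$, and $u$ solves \eqref{PDI} by \eqref{max}.

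Choose a point $x_0\in\Om$ at which $u$ is differentiable with gradient $B$, and let $\ell$ be the tangent affine function there. Fix $\delta>0$ such that $h<h(A)$ on $\overline{\B_\delta(B)}$. Then fix a ball $\B_r(x_0)\Subset\Om$ on which $|u-\ell|\le\frac\delta2|x-x_0|$, and put
\[
v:=\ell+\delta|x-x_0|-\frac{\delta r}4,\qquad\mO:=\{v<u\}\cap\B_r(x_0).
\]
We have $x_0\in\mO\subseteq\B_{r/2}(x_0)$, so $(v-u)\chi_\mO\in W_0^{1,\infty}(\mO)$. Since $|\D v-B|=\delta$ a.e., we obtain $\E(v,\mO)<h(A)=\E(u,\mO)$. This contradiction completes the proof.
\end{proof}

\end{document}
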